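# Exact Distributed Time-varying Optimization by Smooth Bounded Dynamics Takes n(n+5)/2 Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents is to track the minimizer of a sum of time-varying strongly convex costs on $\mathbb R^n$. Esteki and Kia proposed a method that exchanges only vectors, has no signum term, and aims at a neighborhood of the minimizer. We determine how much communication it takes to shrink such a neighborhood to a point. We consider smooth, time-invariant, finite-dimensional dynamics with bounded states and no algebraic loops. Each link carries a prescribed number of scalar signals, both directions counted together. Agents may relay signals instantaneously and use derivatives of their own costs of any fixed order. We prove that zero asymptotic error is achievable if and only if the multigraph with one edge per signal contains $n(n+5)/2$ edge-disjoint spanning trees. This is exactly the cost of summing the Hessians and one vector at an agent and returning one vector. The condition is necessary even for quadratic costs that are arbitrarily close to a known static problem and vary arbitrarily slowly. In contrast, $2n+1$ trees suffice for quadratics with constant Hessians.

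## I. INTRODUCTION

We consider $N\ge2$ agents on a connected undirected graph $\mathcal G$. Agent $i$ knows a strongly convex cost $f^i(x,t)$, and every agent is to follow

$$x^\star(t)=\operatorname*{argmin}_{x\in\mathbb R^n}\sum_{i=1}^N f^i(x,t),\qquad t\ge0.\tag{1}$$

A solver that knows all the costs can do this with zero asymptotic error by adding a prediction term to Newton's flow. See [3], and [2] for sampled versions.

Distributed designs that aim at zero error commonly use discontinuous feedback. Rahili and Ren [3] give two signum-based designs for single integrators. One assumes identical Hessians, and the other exchanges estimates of the average Hessian. Sun and Ren [4] propose a signum law that uses only relative states. Esteki and Kia [1] remove both the signum term and the matrix inversion. Let $g^i,h^i,H^i$ denote $\nabla_xf^i,\nabla_{xt}f^i,\nabla_{xx}f^i$ at agent $i$'s estimate $x^i$. Their agents approximate the direction

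$$d_t=\Big(\sum_iH^i\Big)^{-1}\sum_i(g^i+h^i)\tag{2}$$

by $\bar k$ rounds of weighted average consensus per sample, sending two vectors per round. The error bound stated in [1] is nonzero. This raises the question of whether a better design with vector messages could make the error vanish.

The results we know of do not answer it. The internal model principle of [5] characterizes exact tracking when the cost is generated by an exosystem, but does not count communication. The closest lower bound is static. In Abelson's model of real-valued messages [6], Luo and Tsitsiklis [7] show, for a restricted class of protocols, that two processors need $\Omega(n^2)$ messages to compute an entry of the inverse of the sum of their matrices. Bounds in bits for static optimization appear in [8], [9]. Tree packings are used to sum vectors over networks in [10]–[12]. A tracker, however, has memory, can use derivatives to keep copies of remote data current, and need only be right in the limit. Section IV gives a class of costs on which a tracker beats every smooth static solver by a factor of order $n$.

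In this paper, we find the exact threshold on every network, for smooth dynamics with bounded states. The available scalar signals must form

$$\nu=\frac{n(n+5)}2$$

edge-disjoint spanning trees. On a fixed graph, a fixed number of vectors per link therefore fails once $n$ is large, whatever finite memory and order of derivatives the agents use. Two corollaries cover smooth sampled estimators such as the first stage of [1], and continuous piecewise smooth dynamics that observe only $g^i,h^i,H^i$. The results concern exactness, and do not bound the size of the error below the threshold.

The main step shows that the Hessian variations which different agents can hide from the network are mutually orthogonal. The proof borrows Krener's accessibility argument [13], the relative-degree construction of nonlinear control [14], and the cut-and-paste property of protocols [15]. It also uses Rosenlicht's theorem on units [16] and the tree-packing theorem [17], [18].

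*Notations:* Smooth means $C^\infty$. The space of symmetric $n\times n$ matrices is $\mathbb S^n$. The space $\Theta=\mathbb S^n\times\mathbb R^n$ has dimension $D=n(n+3)/2$, so $\nu=D+n$. Norms are Euclidean or Frobenius. A superscript $(j)$ denotes the $j$th time derivative, and $L_V$ is the derivative along a vector field $V$.

## II. PROBLEM SETTING

Each edge $e$ has an integer budget $c_e\ge0$, and $\mathcal G_c$ is the multigraph with $c_e$ copies of $e$.

An *algorithm* has a finite-dimensional state $\xi^i$ at each agent, an initial state, and an ordered list of scalar messages $\mu_1,\dots,\mu_q$. Each message goes from a fixed sender to one fixed neighbor. The algorithm is *within budget* if at most $c_e$ messages use edge $e$, in both directions together. At every instant,

$$\mu_k=\varphi_k(\xi^i,o^i,\mu^i_{<k})\quad\text{if agent $i$ sends message $k$},\tag{3a}$$

$$\dot\xi^i=F^i(\xi^i,o^i,\mu^i),\tag{3b}$$

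$$x^i=X^i(\xi^i,o^i,\mu^i).\tag{3c}$$

Here $\mu^i$ lists the messages that agent $i$ receives, and $\mu^i_{<k}$ lists those with index below $k$. The observation $o^i$ consists of the partial derivatives of $f^i$ in $(x,t)$ up to some order $r$. They are taken at the current time, at finitely many points that depend smoothly on $\xi^i$.

The ordering in (3a) allows any number of instantaneous rounds and excludes only algebraic loops. The maps may be designed with full knowledge of the network. The algorithm is *smooth* if the maps in (3) are smooth on the whole Euclidean spaces of their arguments.

An algorithm is *exact* on a class of costs if, for every member of the class, the solution exists for all $t\ge0$, the state $\xi$ is bounded, and $x^i(t)-x^\star(t)\to0$ for all $i$. The bound on $\xi$ may depend on the costs. Signum feedback and gains that grow without bound are outside this model.

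We measure the error in the estimates, which is the objective of [1]. The average of the $g^i$, which the final theorem of [1] bounds, is unsuitable for a lower bound. It vanishes without communication if each agent tracks its own minimizer.

## III. MAIN RESULT

We begin with the design that attains the threshold. Suppose that $\mathcal G_c$ contains $\nu$ edge-disjoint spanning trees, and root them at agent 1. Use $n(n+1)/2$ trees to add up the entries of the $H^i$ and $n$ trees to add up the entries of $g^i+h^i$. The root computes (2). The remaining $n$ trees broadcast a vector $\psi$, and the agents run

$$\psi=x^1-d_t,\qquad \dot x^i=\psi-x^i.\tag{4}$$

We use two classes of costs. The first follows [1], with the derivative bounds imposed on bounded sets, since a strongly convex function cannot have a globally bounded gradient.

**Assumption 3.1 (class $\mathcal F$).** Fix $0<m<l$. Each $f^i$ is smooth and satisfies $mI\preceq\nabla_{xx}f^i\preceq lI$. On each bounded subset of $\mathbb R^n$, $\nabla_xf^i$ and $\nabla_{xt}f^i$ are bounded uniformly in $t$.

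The second class consists of small, slow perturbations of one static problem.

**Assumption 3.2 (class $\mathcal Q(\theta_0,s,\varepsilon)$).** Fix $\theta_0=(A_0^i,b_0^i)_{i=1}^N$, an integer $s\ge2$, and $\varepsilon>0$, with $A_0^i\succ\varepsilon I$ for all $i$. The costs are

$$f^i(x,t)=\tfrac12x^\top A^i(t)x-b^i(t)^\top x.$$

The coefficients $\theta^i=(A^i,b^i)$ are smooth, and $\|(\theta-\theta_0)^{(j)}(t)\|<\varepsilon$ for $0\le j<s$ and all $t$.

To make (4) globally smooth, replace matrix inversion by a smooth map $\iota:\mathbb S^n\to\mathbb S^n$ that agrees with it on the compact set $NmI\preceq H\preceq NlI$.

**Theorem 3.1.** *Under Assumption 3.1, algorithm (4) is exact from every initial state, with error $O((1+t)e^{-t})$.*

*Proof.* Put $\delta^i=x^i-x^1$ and $S=\sum_ig^i$. Then $\dot\delta^i=-\delta^i$ and $\dot x^i=-d_t-\delta^i$. Hence

$$\dot S=\sum_i(H^i\dot x^i+h^i)=-S-\sum_iH^i\delta^i,$$

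so $\|S(t)\|\le(\|S(0)\|+lt\sum_i\|\delta^i(0)\|)e^{-t}$. Strong convexity gives

$$Nm\|x^1-x^\star\|\le\|S\|+l\sum_i\|\delta^i\|,\qquad Nm\|x^\star\|\le\Big\|\sum_i\nabla_xf^i(0,t)\Big\|.$$

The solution is therefore bounded, hence global, and has the stated error. ∎

We now turn to the converse. **In Lemmas 3.1–3.4, we fix a smooth algorithm with $q$ messages that is exact on $\mathcal Q=\mathcal Q(\theta_0,s,\varepsilon)$.** The graph plays no role in these lemmas.

For quadratic costs, $o^i$ is a smooth function of $\xi^i$ and $(\theta^i,\dots,\theta^{i(r)})$. Conversely, this list can be read from derivatives of $f^i$ at the origin. We may thus take it to be the observation. Increasing $s$ shrinks $\mathcal Q$, so we may also assume $s>r$. Set

$$\zeta=(\xi,\theta,\dots,\theta^{(s-1)}),\qquad u=\theta^{(s)}\in\mathbb R^{ND}.$$

The algorithm and the costs together form a control system

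$$\dot\zeta=G(\zeta)+Bu,\tag{5}$$

with $G$ smooth and $B$ constant. The messages are smooth functions of $\zeta$, and $\operatorname{err}(\zeta)=\max_i\|x^i-x^\star\|$ is continuous. Our first step replaces the limit in the definition of exactness by an identity.

**Lemma 3.1.** *There is a nonempty smooth embedded submanifold $M$ on which every $A^i\succ0$ and $\operatorname{err}=0$, and to which $G+Bu$ is tangent for every $u$.*

*Proof.* Call $\pi\in C_c^\infty((0,\infty);\Theta^N)$ a *pulse* if $\theta_0+\pi$ satisfies Assumption 3.2. Start the algorithm at a state $\xi$ with coefficients $\theta_0+\pi$. Let $E(\xi)$ be the supremum of $\min\{1,\operatorname{err}\}$ over all pulses and all times up to which the solution exists. By continuous dependence on initial conditions, $E$ is lower semicontinuous.

We build one cost in stages, starting at $t_0=0$. Given $\xi_j=\xi(t_j)$, append a pulse that causes an error of at least $E(\xi_j)/2$. Choose $t_{j+1}\ge t_j+1$ later than both this error and the end of the pulse. Every finite concatenation, continued by $\theta_0$, lies in $\mathcal Q$, so the solution exists at every stage.

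The infinite concatenation also lies in $\mathcal Q$. By exactness, $(\xi_j)$ is bounded and $E(\xi_j)\to0$. A limit point $\xi_\infty$ then satisfies $E(\xi_\infty)=0$.

Let $Z$ be the open set of $\zeta$ that satisfy the bounds of Assumption 3.2 with a smaller constant $\varepsilon'$. Let $R$ be the set reachable from $(\xi_\infty,\theta_0,0,\dots,0)$ by piecewise constant inputs without leaving $Z$. We claim that $\operatorname{err}=0$ on $R$ if $\varepsilon'$ is small enough in terms of $s$ and $\varepsilon$.

Approximate such an input on $[0,T]$ in $L^1$ by inputs in $C_c^\infty((0,T))$. The trajectories converge uniformly, so they eventually lie in $Z$. Continue an approximating input by zero. On $[T,T+1]$, the function $\theta-\theta_0$ is then a polynomial in $t-T$ of degree below $s$, with coefficients $O(\varepsilon')$. Multiplying it there by a fixed cutoff function of $t-T$ yields a pulse. The error at time $T$ is therefore zero, and the claim follows by passing to the limit.

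Choose an embedded submanifold $M\subset R$ of the largest possible dimension, allowing dimension zero. Suppose that $G+Bu$, with flow $\phi_t$, is not tangent to $M$ at some point $\zeta$. Then $(\zeta',t)\mapsto\phi_t(\zeta')$ embeds a neighborhood of $(\zeta,0)$ in $M\times\mathbb R$ into $Z$. The image of the part with $t>0$ lies in $R$ and has larger dimension than $M$, a contradiction. ∎

Thus a solution of (5) that starts in $M$ tracks exactly for a short time under any smooth input. We next spend some of the inputs to make the messages independent of the others.

**Lemma 3.2.** *There are an integer $\rho$ and a smooth feedback on a nonempty open set $M'\subset M$ that expresses $u$ through new inputs $v\in\mathbb R^\rho$ and $w\in\mathbb R^{ND-\rho}$, where $w$ consists of coordinates of $u$. Trajectories in $M'$ have the following properties.*

*(a) If $v\equiv0$, the signals $\mu_1,\dots,\mu_q$ are determined by the initial point and do not depend on $w$.*

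*(b) There are distinct messages $y_1,\dots,y_\rho$ and integers $k_a\ge1$ such that $y_a^{(k_a)}=v_a$ whenever $v_1\equiv\dots\equiv v_{a-1}\equiv0$.*

*Proof.* Start with $M'=M$ and $w=u$, and treat the messages one at a time. With the inputs $v_a$ introduced so far set to zero, the system on $M'$ has the form $\dot\zeta=V_0+\sum_jw_jV_j$. Let $y$ be the next message.

Suppose first that $L_{V_j}L_{V_0}^ky\equiv0$ on $M'$ for all $j\ge1$ and $k\ge0$. Then $y^{(k)}=L_{V_0}^ky$ for all $k$. Take the largest $k\ge0$ for which the differentials of $y,\dots,L_{V_0}^{k-1}y$ are independent at some point. Near that point, $L_{V_0}^ky$ is a smooth function of these $k$ functions. Shrink $M'$ to such a neighborhood. The signal $y$ then solves an autonomous differential equation, so it is determined by the initial point.

Otherwise, take the least $k\ge1$ such that $L_{V_j}L_{V_0}^{k-1}y\not\equiv0$ for some $j\ge1$. Shrink $M'$ so that this function has no zero. Then

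$$y^{(k)}=L_{V_0}^ky+\sum_{j'}w_{j'}L_{V_{j'}}L_{V_0}^{k-1}y.$$

Call the right side a new input $v_a$, solve for $w_j$, and remove $w_j$ from $w$. Set $y_a=y$ and $k_a=k$. When $v_a$ is also zero, $y$ is a polynomial in time determined by the initial point.

Later steps only shrink $M'$ and specialize the remaining inputs, so they preserve these conclusions. ∎

We will bound $\rho$ from both sides by differentiating (3). In a *one-shot protocol*, agent $i$ holds a vector $z^i$, and finitely many scalar messages are sent in order. Each message and each final output is a smooth function of the agent's vector and the messages it has received so far.

Fix $K\ge s$, a time $t$, and a point $\zeta(t)\in M$. Let $\zeta^i$ be agent $i$'s part of that point, and let

$$z^i=(\theta^{i(j)}(t))_{s\le j\le K+r}.$$

Differentiate (3a) $j\le K$ times, eliminating derivatives of $\xi^i$ by (3b). This writes $\mu_k^{(j)}$ as a smooth function of $\zeta^i$, $z^i$, the derivatives of $\mu^i$ of order below $j$, and the $j$th derivative of $\mu^i_{<k}$. Ordered first by $j$ and then by $k$, these $q(K+1)$ numbers form a one-shot protocol $\Pi_K$. By (3c), agent $i$ can output $(x^{i(j)}(t))_{j\le K}$.

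Every value of $z$ comes from a polynomial input, whose trajectory stays in $M$ for a short time. So, for every $z$, all agents output $Y=(x^{\star(j)}(t))_{j\le K}$. Write $A=\sum_iA^i$. Differentiating $Ax^\star=\sum_ib^i$ shows that $x^{\star(j)}$ involves no derivative of order above $j$, and that

$$\frac{\partial x^{\star(j)}}{\partial b^{1(j)}}=A^{-1},\qquad s\le j\le K.\tag{6}$$

**Lemma 3.3.** $q\ge\rho+(N-2)n$.

*Proof.* We first show that any one-shot protocol with $Q$ messages $\eta_1,\dots,\eta_Q$, in which all agents output $Y$, satisfies

$$Q\ge\operatorname{rank}\frac{\partial\eta}{\partial z}+(N-2)\operatorname{rank}\frac{\partial Y}{\partial z}\tag{7}$$

at every point. At the given point, let $\Omega$, $\mathcal Y$ and $C_i$ be the spans of the differentials of the components of $\eta$, $Y$ and $z^i$, respectively. Let $I_i\subset\Omega$ be the span of the differentials of the messages received by agent $i$.

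If agent $i$ sends $\eta_k$, then $d\eta_k$ is an element of $C_i$ plus a combination of differentials of earlier messages received by $i$. By induction on $k$,

$$\Omega=\bigoplus_i\Omega_i,\qquad \Omega_i=\Omega\cap C_i.$$

Since agent $i$ outputs $Y$, we have $\mathcal Y\subset C_i+I_i$. So for $j\ne i$, the $C_j$-component of any element of $\mathcal Y$ lies in $\Omega_j$. As $i$ is arbitrary and $N\ge2$, this gives $\mathcal Y\subset\Omega$, and hence $\mathcal Y\subset\Omega_i+I_i$. The space $\Omega_i+I_i$ also contains the differential of every message that agent $i$ sends or receives.

Choose messages whose differentials form a basis of $\Omega/\mathcal Y$. Each is seen by two agents, so

$$N\dim\mathcal Y+2(\dim\Omega-\dim\mathcal Y)\le\sum_i\dim(\Omega_i+I_i)\le\dim\Omega+Q.$$

This proves (7).

Now fix $\zeta_0\in M'$ and a large $K$. Apply (7) to $\Pi_K$ at time 0, at the value of $z$ given by the trajectory from $\zeta_0$ with $v=0$ and $w=0$. By (6), the Jacobian of $Y$ has rank at least $n(K+1-s)$.

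To bound the other rank, keep $w=0$ and use the inputs $v_a(t)=\sum_{j=0}^{K-k_a}v_{aj}t^j/j!$. By Lemma 3.2(b), the map

$$(v_{aj})\longmapsto\big(y_a^{(k_a+j)}(0)\big)$$

has a block triangular Jacobian at zero, with identity blocks on the diagonal. This map factors smoothly through $z$, and its components are messages of $\Pi_K$. Therefore

$$q(K+1)\ge\sum_{a=1}^\rho(K+1-k_a)+(N-2)n(K+1-s).$$

Divide by $K$ and let $K\to\infty$. ∎

The next lemma says that all the agents together can hide at most one Hessian's worth of inputs. It uses Rosenlicht's theorem [16] in the following form. *If $R_1$ and $R_2$ are finitely generated $\mathbb C$-algebras that are integral domains, then every unit of $R_1\otimes_{\mathbb C}R_2$ has the form $p_1\otimes p_2$.*

**Lemma 3.4.** $ND-\rho\le n(n+1)/2$.

*Proof.* Start at $\zeta_0\in M'$, put $v=0$, and let $w$ be a constant near zero. For some $T>0$, these trajectories stay in $M'$ on $[0,2T]$. Write them as $\xi(t;w)$ and $\theta(t;w)$. By Lemma 3.2(a), they all have the same message signals.

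Now choose a separate small parameter $w^i$ for each agent, and give agent $i$ the coefficients $\theta^i(\cdot;w^i)$. The states $\xi^i(\cdot;w^i)$ and the common message signals satisfy (3), because each equation involves only one agent and its messages. This pasted trajectory solves (5) from $\zeta_0$, with an input close to that of $w=0$. By tangency and continuous dependence, it stays in $M$ on $[0,2T]$ when the $w^i$ are small. Write $A^i(w^i)$ and $b^i(w^i)$ for its coefficients at time $T$.

At time $T$, agent $i$'s output equals $x^\star$ and depends only on $w^i$. Since $N\ge2$, the point $x^\star$ does not depend on any of the parameters. The identity

$$\sum_i\big(A^i(w^i)x^\star-b^i(w^i)\big)=0$$

then shows that each summand is constant. Thus the variation of $b^i$ is determined by that of $A^i$.

The map $w\mapsto\theta(T;w)$ has an injective derivative, because the coordinates of $\theta$ driven by $w$ equal a constant plus $wT^s/s!$. Consequently $w\mapsto(A^1(w),\dots,A^N(w))$ also has an injective derivative. Let $Z_i\subset\mathbb S^n$ be the image of the derivative of $A^i$ at zero. Then

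$$ND-\rho\le\sum_i\dim Z_i.\tag{8}$$

Next consider $\Pi_s$ at time $T$ on the pasted trajectory. By (6), $A^{-1}$ is a block of the Jacobian of its output with respect to $z$. By the chain rule, the entries of this block are fixed polynomials in the first partial derivatives of the agents' local maps.

The arguments of agent $i$'s maps are $\zeta^i$, $z^i$, and derivatives of received messages. The first two depend only on $w^i$, and the last are the same for all parameters. Hence every entry of

$$A^{-1}=\Big(\sum_iA^i(w^i)\Big)^{-1}$$

is a finite sum of products of smooth functions, each of which depends on a single $w^i$.

Take $i\ne j$, $\Delta_i\in Z_i$ and $\Delta_j\in Z_j$. Move $w^i$ and $w^j$ along lines through zero, with parameters $\alpha$ and $\beta$, so that $\partial_\alpha A=\Delta_i$ and $\partial_\beta A=\Delta_j$ at the origin. Set the other parameters to zero. Both $\det A$ and $\det A^{-1}$ are finite sums of products of a smooth function of $\alpha$ and a smooth function of $\beta$.

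Let $R_1\subset\mathbb C[[\alpha]]$ and $R_2\subset\mathbb C[[\beta]]$ be the algebras generated by the Taylor series of these finitely many functions. They are integral domains, and $R_1\otimes_{\mathbb C}R_2$ embeds in $\mathbb C[[\alpha,\beta]]$. The Taylor series of $\det A$ is a unit of this tensor product. By Rosenlicht's theorem, it equals $p_1(\alpha)p_2(\beta)$. Since $\partial_\alpha\partial_\beta A=0$, we obtain at the origin

$$0=\partial_\alpha\partial_\beta\log\det A=-\operatorname{tr}(A^{-1}\Delta_iA^{-1}\Delta_j).$$

Because $A\succ0$, the form $\operatorname{tr}(A^{-1}\Delta A^{-1}\Delta')$ is an inner product on $\mathbb S^n$. The spaces $Z_i$ are pairwise orthogonal for it, so their dimensions add up to at most $n(n+1)/2$. With (8), this proves the lemma. ∎

We can now give the characterization.

**Theorem 3.2.** *Let $N\ge2$ and $n\ge1$. For any graph and any budgets, the following are equivalent.*

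*(i) $\mathcal G_c$ contains $n(n+5)/2$ edge-disjoint spanning trees.*

*(ii) Some smooth algorithm (3) within budget is exact on $\mathcal F$.*

*(iii) Some smooth algorithm (3) within budget is exact on $\mathcal Q(\theta_0,s,\varepsilon)$ for at least one choice of $\theta_0$, $s$ and $\varepsilon$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii). For (ii)⇒(iii), note that $\mathcal Q\subset\mathcal F$ when $A_0^i=\frac{m+l}2I$ and $\varepsilon$ is small.

Assume (iii). Since $n(n+1)/2=D-n$, Lemmas 3.3 and 3.4 give

$$q\ge ND-(D-n)+(N-2)n=(N-1)\nu.\tag{9}$$

Now partition the agents into $P\ge2$ parts. In each part, choose a representative and freeze the other members' coefficients at their values in $\theta_0$. Regard the part as one agent, with the members' joint state, the sum of their costs, and the representative's output. The ordering in (3a) lets us eliminate internal messages by substitution. The result is a smooth $P$-agent algorithm that is exact on a class of the form in Assumption 3.2, and its messages are those that cross the partition.

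By (9), at least $(P-1)\nu$ edges of $\mathcal G_c$ join different parts. The theorem of Nash-Williams and Tutte [17], [18] states that a multigraph has $\nu$ edge-disjoint spanning trees if and only if this inequality holds for every partition. This gives (i). ∎

The *strength* $\sigma(\mathcal G)$ is the minimum, over partitions into $P\ge2$ parts, of the number of crossing edges of $\mathcal G$ divided by $P-1$. When all links have the same budget, the least budget that permits smooth exact tracking is therefore

$$c^\star=\left\lceil\frac{n(n+5)}{2\sigma(\mathcal G)}\right\rceil.\tag{10}$$

The first stage of [1] runs in discrete time. To cover it, define a *smooth sampled estimator* by (3), with the current sample $\theta^i=(A^i,b^i)$ as the observation and with $F^i$ giving the next state. Its target is $(\sum_iA^i)^{-1}\sum_ib^i$, and budgets count scalars per sample.

**Corollary 3.1.** *Let $U\subset\Theta^N$ be a nonempty open set on which every $A^i\succ0$. Suppose that a smooth sampled estimator within budget has bounded state and error tending to zero for every sequence of samples in $U$. Then (i) holds.*

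*Proof.* Let $E(\xi)$ be the supremum over samples in $U$ of the error from state $\xi$, truncated at 1. It is lower semicontinuous. At each step, choose a sample that causes an error of at least $E(\xi)/2$. As in Lemma 3.1, a limit point $\xi_\infty$ of the states has $E(\xi_\infty)=0$. Freezing the state there gives a smooth memoryless algorithm that is correct on $U$. It is exact on a small class $\mathcal Q$, so Theorem 3.2 applies. ∎

In [1], the sample is $(H^i,g^i+h^i)$, and each link carries $4n\bar k$ scalars per sample. Any smooth redesign of that stage with the same traffic that is exact in the sense of Corollary 3.1 must therefore have

$$\bar k\ge\frac{n+5}{8\sigma(\mathcal G)}.\tag{11}$$

With the observations used in [1], smoothness can also be relaxed. Call a map *piecewise smooth* if its graph is covered by the graphs of countably many globally smooth maps. Saturations and fractional powers are examples.

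**Corollary 3.2.** *Consider an algorithm (3) within budget in which $x^i$ is part of $\xi^i$ and $o^i=(g^i,h^i,H^i)$. Suppose that its maps are piecewise smooth and that the resulting vector field $\dot\xi=\Phi(\xi,g,h,H)$ is continuous. If, for all costs in $\mathcal F$, every maximal solution from the initial state is global and bounded and has error tending to zero, then (i) holds.*

*Proof.* Let $\lambda=(m+l)/2$. Let $\chi$ be smooth, compactly supported in $\mathbb R^n\times(0,1)$, and equal to 1 near $(0,\frac12)$. For $(S^i,b^i)_{i=1}^N$ in a small open ball $U$ about zero and $0<\tau\le1$, use as pulses the costs

$$f^i=\tfrac\lambda2\|x\|^2+\chi\big(\tfrac x\tau,\tfrac t\tau\big)\Big(\tfrac12x^\top S^ix-\big(t-\tfrac\tau2\big)b^{i\top}x\Big),\qquad 0\le t\le1.$$

The first and second derivatives of the added term are bounded by a constant times the radius of $U$, uniformly in $\tau$. So all concatenations of pulses lie in $\mathcal F$ when $U$ is small.

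Define $E$ as in Lemma 3.1, now taking the supremum over these pulses, over times in $[0,1]$, and over all solutions. The same construction gives a sequence of states $\xi_j\to\xi_\infty$ with $E(\xi_j)\to0$.

Near $\xi_\infty$, the velocity is bounded uniformly over all pulses. For small $\tau$, the Arzelà–Ascoli theorem applied to solutions from the $\xi_j$ therefore gives a solution on $[0,\tau]$ with zero error. This solution stays within $O(\tau)$ of $\xi_\infty$. At $t=\tau/2$, it has $x^i=x^\star=0$, $g^i=0$, $h^i=-b^i$ and $H^i=\lambda I+S^i$, and

$$\dot x^i=\dot x^\star=\Big(\sum_jH^j\Big)^{-1}\sum_jb^j.\tag{12}$$

Let $\tau\to0$. By continuity of $\Phi$, the velocities computed at the frozen state $\xi_\infty$ satisfy (12) throughout $U$.

There are countably many ways to choose one smooth piece for each map. For each choice, the subset of $U$ on which the resulting protocol satisfies (12) at all agents is relatively closed. These subsets cover $U$, so by Baire's theorem one of them has an interior point. This gives a smooth memoryless algorithm that is exact on a small class $\mathcal Q$, and Theorem 3.2 applies. ∎

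## IV. NUMERICAL EXAMPLE

We evaluate the threshold for $N=5$, the network size used in [1]. A partition into $P$ parts cuts at least $P-1$ edges of a path, $P$ edges of a cycle, and $N(P-1)/2$ edges of a complete graph. Equality holds for the partition into singletons, so the strengths are $1$, $5/4$ and $5/2$. Formulas (10) and (11) give the following values.

| Graph | $c^\star$, $n=1$ | $c^\star$, $n=10$ | $c^\star$, $n=100$ | Lower bound on $\bar k$, $n=100$ |
|---|---|---|---|---|
| Path | 3 | 75 | 5250 | 14 |
| Cycle | 3 | 60 | 4200 | 11 |
| Complete | 2 | 30 | 2100 | 6 |

Partitions into two parts would not give these values. For $n=100$, they require only 2625 signals per link on the cycle and 1313 on the complete graph.

Now restrict $\mathcal F$ to quadratics whose Hessians are unknown but constant. In this case $2n+1$ trees suffice. Let $a_j^i$, for $1\le j\le n(n+1)/2$, be the entries of $A^i$. Each agent generates $(\cos jt,\sin jt)$ with local oscillators, and one tree delivers to the root the signal

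$$\sum_ja_j\cos jt,\qquad a_j=\sum_ia_j^i.$$

This is the output of an observable bank of oscillators. A linear observer recovers each pair $(a_j\cos jt,a_j\sin jt)$ with exponentially decaying error. Taking inner products with $(\cos jt,\sin jt)$ gives an estimate $\hat A\to A$. Another $n$ trees sum the $b^i$, and the last $n$ broadcast the output $\iota(\hat A)\sum_ib^i$. This algorithm is smooth and exact.

On the path with $n=100$, it uses 201 signals per link, whereas a smooth static solver needs 5250 by Corollary 3.1. Memory thus gives a large saving when the Hessians are constant. By Theorem 3.2, the whole saving disappears once they may drift as in Assumption 3.2, however small $\varepsilon$ is.

## V. CONCLUSION

For smooth dynamics of the form (3) with bounded states, exact distributed tracking is possible precisely when the scalar signals can be arranged into $n(n+5)/2$ edge-disjoint spanning trees. Finite memory, interaction and higher derivatives do not save a single signal over summing the Hessians at one agent. Below the threshold, every such algorithm has a persistent error or an unbounded state on some slowly varying quadratic problem. Two questions remain open: how large that error must be for given bounds on the gains, and whether Corollary 3.2 extends to agents that use higher derivatives.

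## REFERENCES

[1] A.-S. Esteki and S. S. Kia, "Distributed unconstrained optimization with time-varying cost functions," arXiv:2212.09472, 2022.

[2] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Trans. Autom. Control*, vol. 62, pp. 1590–1605, 2017.

[4] S. Sun and W. Ren, "Distributed continuous-time optimization with time-varying objective functions and inequality constraints," arXiv:2009.02378, 2020.

[5] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037, 2024.

[6] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[7] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

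[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[10] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

[11] N. Ballan and R. Cohen, "DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing," arXiv:2610.15704, 2026.

[12] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[13] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[14] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

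[15] A. C.-C. Yao, "Some complexity questions related to distributive computing," in *Proc. 11th ACM STOC*, 1979.

[16] M. Rosenlicht, "Toroidal algebraic groups," *Proc. Amer. Math. Soc.*, vol. 12, pp. 984–988, 1961.

[17] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, pp. 445–450, 1961.

[18] W. T. Tutte, "On the problem of decomposing a graph into n connected factors," *J. London Math. Soc.*, vol. 36, pp. 221–230, 1961.
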